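# Default Bayes Factors as Assumption Checks for the *t*-Test and ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The default Bayes factor for the equality of variances has been recommended for checking the assumptions of the $t$-test and ANOVA. We ask what a passed check guarantees. For two normal samples of any sizes and any $c\ge 6$, we prove that $\mathbb P(\mathrm{BF}_{01}\ge c)\le(\sigma_{\min}/\sigma_{\max})^{c/2}$. As a consequence, a researcher who reports a significant Student's $t$-test only when $\mathrm{BF}_{01}\ge10$ keeps the 5% level for all sample sizes and all variances. The customary threshold 3 does not suffice. The check is also rate optimal. In unbalanced designs, every invariant check that protects the level must raise false alarms with probability at least of order $(n\log n)^{-1/2}$, and the directed default Bayes factor comes arbitrarily close to the best constant. For three or more groups, pairwise Bayes factors protect ANOVA, whereas no threshold on the omnibus Bayes factor does.

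## 1 Introduction

Comparisons of means in medicine, psychology and engineering often use a pooled estimate of the variance. If the smaller group is the more variable one, such comparisons reject too often, even in large samples (Scheffé, 1959, Ch. 10). Many researchers therefore test the variances first. A nonsignificant preliminary test offers little protection, however, because it may only reflect low power (Moser & Stevens, 1992; Zimmerman, 2004).

Dablander, van den Bergh, Wagenmakers, and Ly (2024) developed a default Bayes factor for the equality of variances and named assumption checking as one of its uses. Since a Bayes factor can support the null hypothesis, one can demand positive evidence for equality before pooling. How much evidence is needed to keep the subsequent test at its nominal level? It is not clear that any fixed amount is enough. A small difference between the variances already inflates the level, and a Bayes factor will usually overlook a small difference.

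The closest earlier work concerns classical preliminary tests. Albers, Boon, and Kallenberg (2000a, 2000b) derived second-order approximations to the size of pretest procedures. Flores and Ocaña (2018) and Kim and Cribbie (2018) proposed to demand positive evidence by means of equivalence tests, whose margins are chosen to make the distortion tolerable. Berger and Boos (1994) obtained exact validity in the presence of nuisance parameters, but by changing the main test. For Bayes factors, the standard guarantee is that misleading evidence of strength $c$ has probability at most $1/c$ (Royall, 2000). For evidence in favor of the null, this holds only on average over the prior (e.g., Schultzberg & Frånberg, 2026, Appendix F).

We prove a bound that holds at every variance ratio and does not involve the sample sizes. It yields explicit thresholds at which the unmodified $t$-test and ANOVA keep their level. We also determine how rarely a check with this property can raise false alarms. To our knowledge, neither question has been considered before.

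Section 2 describes the check, and Section 3 states its properties. Section 4 treats the directed and the omnibus Bayes factor, Section 5 gives two examples, and Section 6 concludes. The proofs are in the appendix.

## 2 A Default Assumption Check for $K$ Groups

### 2.1 Notation and Problem Setup

Let $Y_{ji}\sim\mathcal N(\mu_j,\sigma_j^2)$ be independent, for $j=1,\dots,K$ and $i=1,\dots,n_j$, with fixed $n_j\ge2$. Write $\bar{\boldsymbol Y}$ for the vector of sample means and $s_j^2$ for the unbiased sample variances. Put $\nu_j=n_j-1$, $\nu_+=\sum_j\nu_j$ and $s_p^2=\sum_j\nu_js_j^2/\nu_+$. The default Bayes factor of Dablander et al. (2024) is

$$
\mathrm{BF}_{10}=\frac1{\mathrm{BF}_{01}}=\int\prod_{j=1}^K\vartheta_j^{\nu_j/2}\left(\frac{\sum_j\nu_js_j^2}{\sum_j\vartheta_j\nu_js_j^2}\right)^{\nu_+/2}\mathrm{Dir}\big(\mathrm d\boldsymbol\vartheta;\tfrac12,\dots,\tfrac12\big).\tag{1}
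$$

The integrand is the likelihood ratio of the statistic $(s_j^2/s_K^2)_{j<K}$, for precisions proportional to $\boldsymbol\vartheta$ against equal precisions.

A *pooled test* rejects when $N(\bar{\boldsymbol Y})>q\,s_p$, where $q>0$ and $N$ is a nonzero seminorm on $\mathbb R^K$. Its *rank* $m$ is the codimension of the kernel of $N$. The two-sided Student's $t$-test has rank 1. One-way ANOVA, Tukey's test and the two-sided Dunnett test have rank $K-1$. The error event is

$$
E=\{N(\bar{\boldsymbol Y}-\boldsymbol\mu)>q\,s_p\}.
$$

If $N(\boldsymbol\mu)=0$, this is a false rejection. In general, it is the failure of the associated confidence set to cover $\boldsymbol\mu$. The test has *nominal level* $\alpha\in(0,1)$ if $\mathbb P(E)\le\alpha$ when the variances are equal.

### 2.2 The Proposed Check

A *check* is a rule that either passes or fails the data, and that is invariant under shifts of each group and under a common change of scale. We call it *valid* for a pooled test of nominal level $\alpha$ if

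$$
\mathbb P(\{\text{pass}\}\cap E)\le\alpha\qquad\text{for all }\sigma_1,\dots,\sigma_K>0 .
$$

Thus a researcher who claims an effect only after passing a valid check has type I error at most $\alpha$, whether or not the variances are equal.

The *default check with threshold $c$* passes on the event

$$
C_c=\{\text{the two-sample Bayes factor satisfies }\mathrm{BF}_{01}\ge c\text{ for every pair of groups}\}.
$$

For $K=2$ this is simply $\{\mathrm{BF}_{01}\ge c\}$.

## 3 Properties of the Proposed Check

### 3.1 Misleading Evidence for Equality

The first result bounds the probability of obtaining evidence for equality when the variances differ.

**Theorem 3.1 (Misleading evidence).** Let $K=2$ and $c\ge6$. For all $n_1,n_2\ge2$ and all $\sigma_1,\sigma_2>0$,

$$
\mathbb P(\mathrm{BF}_{01}\ge c)\le\left(\frac{\sigma_{\min}}{\sigma_{\max}}\right)^{c/2}.\tag{2}
$$

*Proof.* See Appendix A. ∎

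The bound falls below 1 at a linear rate as soon as the variances separate, and this is what validity requires. Averaging it over the prior gives at most $4/(\pi c)$, which is close to the usual $1/c$. The exponent $c/2$ cannot be replaced by $c$ (Appendix C.2).

### 3.2 Validity

Let $\chi^2_{m,\alpha}$ be the upper $\alpha$-quantile of the $\chi^2_m$ distribution, and let $p_m$ be its density. Define

$$
L_m=\frac{\chi^2_{m,\alpha}\,p_m(\chi^2_{m,\alpha})}{\alpha}.
$$

This constant measures how quickly the level of a test grows when the variance is underestimated.

**Theorem 3.2 (Validity).** Consider a pooled test of rank $m$ and nominal level $\alpha$, and let $c\ge6$. For all $K$, all sample sizes and all variances with $\mathbb P(C_c)>0$,

$$
\mathbb P(E\mid C_c)\le\alpha\,\mathbb P(C_c)^{-4L_m/c}.\tag{3}
$$

In particular, the default check is valid whenever $c\ge\max(6,4L_m)$.

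*Proof.* See Appendix B. ∎

At $\alpha=0.05$, the threshold $9.17$ suffices for Student's $t$-test. The thresholds 12 and 15 suffice for ANOVA with three and four groups, respectively. At $\alpha=0.01$, the threshold 15 suffices for Student's $t$-test.

### 3.3 Optimality

A check that always fails is valid but useless. We measure the cost of a check by its *false alarm probability* $\varepsilon$, the probability that it fails when the variances are equal. Under equal variances, the check reduces the power of the pooled test by at most $\varepsilon$.

Take $K=2$ and the two-sided Student's $t$-test with its usual level-$\alpha$ critical value. Consider a sequence of designs with

$$
n_1\to\infty,\qquad\frac{n_2-n_1}{n_1+n_2}\to\rho\in(0,1],\tag{4}
$$

and define the effective sample size $h=\nu_1\nu_2/(2\nu_+)$.

**Theorem 3.3 (Optimal false alarm rate).** Assume (4).

(i) Every sequence of valid checks, randomized or not, satisfies

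$$
\liminf\ \varepsilon\sqrt{h\log h}\ \ge\ \rho L_1/e .
$$

(ii) For every $c>0$, the default check satisfies $\varepsilon\sqrt{h\log h}\to c/\pi$.

(iii) Let $\lambda=\max_{y>0}y/\cosh y=0.6627\ldots$. The default check is eventually valid if $c>\pi\lambda\rho L_1$, and eventually invalid if $c<\pi\lambda\rho L_1$.

*Proof.* See Appendix C. ∎

At $\alpha=0.05$, the critical threshold in (iii) is about $4.77\rho$. Hence $\mathrm{BF}_{01}\ge3$ is invalid in all large designs with $n_2=5n_1$. The smallest threshold that is valid in every design lies between $4.77$ and $9.17$.

It is known that a fixed Bayes factor of the kind introduced by Jeffreys (1939) corresponds to a significance level of order $(n\log n)^{-1/2}$ (e.g., Pérez & Pericchi, 2014). This scale has been justified through Bayes risk (Rubin & Sethuraman, 1965; Datta et al., 2026). Part (i) obtains it from a requirement that involves no prior. It also shows that a check whose false alarm probability decays exponentially, such as an equivalence test with a fixed margin, cannot be exactly valid under (4).

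## 4 Deviations from the Default

### 4.1 The Directed Bayes Factor

Under (4), the direction that threatens the level is $\mathcal H_-:\sigma_1^2>\sigma_2^2$. The directed Bayes factor $\mathrm{BF}_{0-}$ of Dablander et al. (2024) restricts the default prior to this hypothesis.

**Theorem 4.1 (Optimal constant).** Assume (4). The check $\mathrm{BF}_{0-}\ge c$ satisfies $\varepsilon\sqrt{h\log h}\to c/\pi$. It is eventually valid if $c>\pi\rho L_1/e$, and eventually invalid if $c<\pi\rho L_1/e$. Consequently, the infimum of $\varepsilon$ over all valid checks is

$$
\big(1+o(1)\big)\frac{\rho L_1}{e\sqrt{h\log h}} .
$$

*Proof.* See Appendix C. ∎

### 4.2 The Omnibus Bayes Factor

For $K\ge3$, one might replace the pairwise comparisons by the single Bayes factor (1). This removes the guarantee entirely.

**Theorem 4.2 (No omnibus threshold is valid).** Let $K\ge3$, $c>0$ and $\alpha\in(0,1)$, and let all means be equal. Then

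$$
\sup_{\boldsymbol n,\boldsymbol\sigma}\ \mathbb P\big(\mathrm{BF}_{01}\ge c\text{ and ANOVA rejects at nominal level }\alpha\big)=1 .
$$

*Proof.* See Appendix D. ∎

Agreement between two large groups supplies unbounded evidence for equality, while a small discrepant group supplies only bounded evidence against it. Gurvich and Naumova (2026) describe a related masking effect for Levene's test.

## 5 Practical Examples

### 5.1 A Small Group and a Large Group

Let $n_1=2$, $\sigma_1=3\sigma_2$, $\mu_1=\mu_2$ and $n_2\to\infty$. The equal-tailed variance-ratio test at level 0.05 is nonsignificant with limiting probability $0.537$. Student's test at level 0.05 rejects with limiting probability $0.514$, and the two events are asymptotically independent. This classical check therefore lets a false finding through about 28% of the time.

The default check with $c\ge6$ never passes such a design, since by Lemma A.1 passing requires $\nu_1,\nu_2>c^2/4$.

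### 5.2 Pottery Heights

Dablander et al. (2024) report standard deviations of $9.60$, $7.23$ and $7.81$ for the heights of pots from three communities, with sample sizes 55, 171 and 117. For the last two communities, $\mathrm{BF}_{01}\approx9.8$. A planned two-sample comparison of their mean heights therefore passes the check with threshold $9.17$. For the first two communities, $\mathrm{BF}_{01}\approx0.3$, so a pooled analysis of all three does not pass.

## 6 Conclusion

A fixed amount of evidence for equal variances keeps a pooled test at its nominal level, for all sample sizes, provided that the evidence is assessed pair by pair. For Student's $t$-test in unbalanced designs, no other invariant check does this with false alarms of smaller order.

The results assume normal data and fixed sample sizes. They cover claims made after a passed check, so errors from a different test applied after a failed check must be counted separately. The protection also has a cost in moderate samples. By a normal approximation, two groups with equal variances reach $\mathrm{BF}_{01}\ge10$ with probability about 0.7 at 200 observations each, and about 0.9 at 1,000 each. The smallest threshold that is valid in every design remains to be determined.

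## Appendix A: Misleading Evidence for Equality

### A.1 Reduction to a location problem

Let $K=2$, $a=\nu_1/2$ and $b=\nu_2/2$, so that $h=ab/(a+b)<\min(a,b)$. Put $\delta=\log(\sigma_1^2/\sigma_2^2)$. Then $D:=\log(s_1^2/s_2^2)=\delta+X$, where $X$ has distribution function $F$ and density

$$
f(x)=\frac{w(x)^a(1-w(x))^b}{\mathcal B(a,b)},\qquad w(x)=\frac{ae^x}{b+ae^x}.
$$

The default prior on $\delta$ has density $\pi_1(t)=1/(2\pi\cosh(t/2))$. At $D=x$, Eq. (1) becomes

$$
\mathrm{BF}_{10}(x)=\int\frac{f(x-t)}{f(x)}\,\pi_1(t)\,\mathrm dt=\frac{g(x)}{f(x)},\qquad g(x):=\mathbb E\,\pi_1(x-X).\tag{5}
$$

Swapping the groups changes the signs of $D$ and $\delta$ and leaves the Bayes factor unchanged.

Define

$$
\psi=-(\log f)'=(a+b)w-a,\qquad k=\psi'=(a+b)w(1-w).
$$

Then $\psi(0)=0$, $k(0)=h$ and $k'/k=1-2w$. Hence $f$ is log-concave with mode 0, and $he^{-|x|}\le k(x)\le he^{|x|}$. Integrating twice gives

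$$
h\big(e^{-|x|}-1+|x|\big)\le\log\frac{f(0)}{f(x)}\le h\big(e^{|x|}-1-|x|\big).\tag{6}
$$

The remainder in Stirling's formula for $\log\Gamma$ is positive and decreases to zero. Therefore

$$
f(0)\le\sqrt{h/(2\pi)},\qquad\text{and}\qquad f(0)\sim\sqrt{h/(2\pi)}\ \text{ as }h\to\infty.\tag{7}
$$

### A.2 What a passed check implies

**Lemma A.1.** If $\mathrm{BF}_{01}(x)\ge c\ge6$, then $|x|<0.6$, $f(x)\ge0.142\,c$ and $h>c^2/8>4$.

*Proof.* Suppose that $|x|\ge0.6$. By symmetry we may assume $x\ge0.6$. Since

$$
e^{0.5}-1.5=0.14872\ldots<0.14881\ldots=e^{-0.6}-0.4,
$$

Eq. (6) gives $f(-0.5)\ge f(0.6)\ge f(x)$. By unimodality, $f(x-t)\ge f(x)$ for $0\le t\le1.1$. As $1.1>\log3$, it follows that

$$
\mathrm{BF}_{10}(x)>\int_0^{\log3}\pi_1(t)\,\mathrm dt=\frac1\pi\arctan\Big(\sinh\frac{\log3}2\Big)=\frac16 .
$$

This contradiction shows that $|x|<0.6$.

Next put $z=\sinh(t/2)$, so that $\pi_1(t)\,\mathrm dt=\mathrm dz/(\pi(1+z^2))$. With $w=w(x)$,

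$$
\frac{f(x-t)f(x+t)}{f(x)^2}=\big(1+4w(1-w)z^2\big)^{-(a+b)}\ge e^{-4k(x)z^2}.
$$

We average the integrand of (5) over $\pm t$, and apply the arithmetic–geometric mean inequality and $(1+z^2)^{-1}\ge e^{-z^2}$. This gives

$$
\frac16\ge\mathrm{BF}_{10}(x)\ge\frac1\pi\int e^{-(2k(x)+1)z^2}\mathrm dz=\frac1{\sqrt{\pi(2k(x)+1)}} .
$$

Thus $k(x)>5.2$ and $h\ge k(x)e^{-0.6}>2.8$.

In particular $a,b>1$, so $\mathbb Ee^X=b/(b-1)$ and $\mathbb Ee^{-X}=a/(a-1)$. The identity $1/a+1/b=1/h$ implies $1/(a-1)+1/(b-1)\le1/(h-1)$. Therefore

$$
\mathbb E\cosh^2\frac{x-X}2=\frac{1+\mathbb E\cosh(x-X)}2\le\frac{1+\cosh0.6}2+\frac{e^{0.6}}{4(h-1)} .
$$

Jensen's inequality for $y\mapsto y^{-1/2}$ now yields

$$
g(x)\ge\frac1{2\pi}\Big(1.093+\frac{0.456}{h-1}\Big)^{-1/2}.\tag{8}
$$

By (7), $h\ge2\pi f(x)^2\ge72\pi g(x)^2$. Inserting $h>2.8$ in (8) therefore gives $h>4.2$. Inserting $h>4$ in (8) gives $g(x)>0.142$, and so $f(x)\ge0.142\,c$. Finally, (7) gives $h\ge2\pi(0.142\,c)^2>c^2/8$. ∎

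### A.3 A shift inequality

**Lemma A.2.** If $h\ge4$, then $F(0)\le0.567$, and

$$
-\log F(s)\ge\frac{(x-s)f(x)}{0.567}\qquad\text{for all }s\le x .
$$

*Proof.* **The value at the mode.** Let $\Gamma_h$ be a gamma variable with shape $h$ and rate 1. The density of $\log(\Gamma_h/h)$ is proportional to $\exp(-h(e^y-1-y))$. By (6),

$$
\frac{F(0)}{1-F(0)}\le\frac{\int_0^\infty e^{-h(e^{-y}-1+y)}\,\mathrm dy}{\int_0^\infty e^{-h(e^y-1-y)}\,\mathrm dy}=\frac{\mathbb P(\Gamma_h\le h)}{\mathbb P(\Gamma_h>h)} .
$$

The function $h\mapsto\mathbb P(\Gamma_h\le h)$ is decreasing on $(0,\infty)$ (Chojnacki, 2008). Hence

$$
F(0)\le\mathbb P(\Gamma_4\le4)=1-\tfrac{71}3e^{-4}<0.567 .
$$

**Convexity.** Put $H=-\log F$, $r=f/F$ and $V=H/r$. Then $H'=-r$ and $r'=-r(r+\psi)$. The function $H$ is convex because $f$ is log-concave. We claim that $\sqrt H$ is convex on $[0,\infty)$. This is equivalent to $Q\ge1/2$ there, where

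$$
Q:=\frac{HH''}{(H')^2}=V(r+\psi)=H+V\psi .
$$

We have $Q(0)=H(0)\ge-\log0.567>1/2$. As $x\to\infty$, we have $H\to0$, $V\to1/b$ and $\psi\to b$, so $Q\to1$. If the claim were false, $Q$ would thus have a local minimum at some $x>0$ with $0<Q(x)<1/2$.

Differentiation gives $V'=Q-1$ and

$$
Q'=-r+(Q-1)\psi+Vk,\qquad Q''=r(r+\psi)+Q'\psi+2(Q-1)k+Vk'.
$$

At the supposed minimum, $Q'=0$ and $\psi>0$. Hence

$$
Vk=r+(1-Q)\psi\ge r,\qquad V^2k=H+(1-Q)V\psi\le Q,
$$

and

$$
VQ''=rQ-2(1-Q)Vk+V^2k(1-2w)\le Vk\,\big[3Q-2+V(1-2w)\big].
$$

Here $3Q-2<-1/2$. If $w(x)\ge1/2$, the bracket is negative. If $w(x)<1/2$, then $k$ increases on $[0,x]$, so $k(x)\ge4$ and $V\le\sqrt{Q/k}<1/2$. The bracket is again negative. Thus $Q''(x)<0$, which is impossible at a minimum. This proves the claim.

**The inequality.** For $0\le s\le x$, the tangent to $\sqrt H$ at $x$ and the inequality $(u+v)^2\ge4uv$ give

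$$
H(s)\ge\Big(\sqrt{H(x)}+\frac{(x-s)r(x)}{2\sqrt{H(x)}}\Big)^2\ge2(x-s)r(x)\ge2(x-s)f(x).
$$

For $s<0\le x$, the convexity of $H$ and the preceding display give

$$
H(s)\ge H(0)+|s|\,r(0)\ge2xf(x)+|s|f(x)/0.567 .
$$

For $s\le x<0$, convexity gives $H(s)\ge(x-s)r(x)\ge(x-s)f(x)/0.567$. Since $2>1/0.567$, the assertion holds in all three cases. ∎

*Proof of Theorem 3.1.* We may assume that $\delta\ge0$ and that $\{x:\mathrm{BF}_{01}(x)\ge c\}$ is nonempty. This set is closed, and it is bounded by Lemma A.1. Let $x$ be its largest element. The two lemmas give

$$
\mathbb P(\mathrm{BF}_{01}\ge c)\le F(x-\delta)\le\exp\Big(-\frac{0.142}{0.567}\,c\delta\Big)\le e^{-c\delta/4}=(\sigma_2/\sigma_1)^{c/2}.\qquad∎
$$

## Appendix B: Validity

*Proof of Theorem 3.2.* Put $d=\log(\sigma_{\max}^2/\sigma_{\min}^2)$. Theorem 3.1, applied to two groups with the extreme variances, gives

$$
\mathbb P(C_c)\le e^{-cd/4}.\tag{9}
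$$

Let $W=\sum_j\nu_js_j^2/\sigma_j^2\sim\chi^2_{\nu_+}$. A sum of independent chi-square variables is independent of their ratios. Hence $\bar{\boldsymbol Y}$, $W$ and $C_c$ are independent. Since $s_p^2\ge\sigma_{\min}^2W/\nu_+$,

$$
\mathbb P(E\mid C_c)\le\mathbb P\big(N(\bar{\boldsymbol Y}-\boldsymbol\mu)^2>q^2\sigma_{\min}^2W/\nu_+\big).
$$

Increasing the covariance matrix of a centered normal vector cannot increase the probability of a symmetric convex set (Anderson, 1955). With $\boldsymbol Z\sim\mathcal N(0,\operatorname{diag}(1/n_j))$ independent of $W$, we obtain

$$
\mathbb P(E\mid C_c)\le\mathbb P\big(N(\boldsymbol Z)^2>e^{-d}q^2W/\nu_+\big).
$$

The variable $N(\boldsymbol Z)$ is a norm of an $m$-dimensional standard normal vector. In polar coordinates, $N(\boldsymbol Z)^2=Ue^{\xi}$, where $e^\xi\sim\chi^2_m$ and $U>0$ is independent of $\xi$. Put $\Lambda=\log(q^2W/(\nu_+U))$, which is also independent of $\xi$. Then

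$$
\mathbb P(E\mid C_c)\le\mathbb P(\xi+d>\Lambda),\qquad\mathbb P(\xi>\Lambda)\le\alpha ,
$$

where the second inequality is the nominal level.

The density of $\xi$ is log-concave, so its location family has a monotone likelihood ratio. Comparing an observation from this family with $\Lambda$ is a randomized level-$\alpha$ test of zero shift. By the Neyman–Pearson lemma, its power at the shift $d$ is at most $S(y_\alpha-d)$, where $S(y)=\mathbb P(\xi>y)$ and $y_\alpha=\log\chi^2_{m,\alpha}$.

The function $\log S$ is concave, with value $\log\alpha$ and slope $-L_m$ at $y_\alpha$. Therefore $\mathbb P(E\mid C_c)\le\alpha e^{L_md}$, and (9) gives (3). Multiplying (3) by $\mathbb P(C_c)$ proves validity for $c\ge\max(6,4L_m)$. ∎

## Appendix C: Optimality

This appendix proves Theorems 3.3 and 4.1. All limits are taken along (4). We use the notation of Appendix A.1 and write $L=L_1$ and $\ell=\sqrt{h\log h}$.

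### C.1 A necessary condition for validity

An invariant check depends on the data only through $D$ and the two normalized residual vectors. These vectors have parameter-free distributions and are independent of the sample means and variances. Given the means and variances, the check therefore fails with some probability $\varphi(D)$. Put

$$
\beta(\delta)=\mathbb E\varphi(X+\delta),\qquad\text{so that }\varepsilon=\beta(0).
$$

Let $p=n_2/(n_1+n_2)$ and $B=w(X)\sim\mathrm{Beta}(a,b)$. With $W$ as in Appendix B, we have $\nu_+s_p^2=W(B\sigma_1^2+(1-B)\sigma_2^2)$. When $\mu_1=\mu_2$, Student's statistic thus satisfies

$$
T^2=R\,T_0^2,\qquad R=\frac{1-p+pe^\delta}{1-B+Be^\delta},
$$

where $T_0\sim t_{\nu_+}$ is independent of $X$. For $u\in[0,1]$, the function $\delta\mapsto\log(1-u+ue^\delta)$ has first derivative in $[0,1]$ and second derivative in $[0,1/4]$. Hence

$$
|\log R|\le|\delta|,\qquad|\log R-\delta(p-B)|\le\delta^2/8 .\tag{10}
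$$

Moreover, $\mathbb E|p-B-\rho|\to0$.

Let $q$ be the critical value of Student's test, and put $G(y)=\mathbb P(e^yT_0^2>q^2)/\alpha$. The check is valid exactly when

$$
\mathcal E(\delta):=\mathbb E\big[(1-\varphi(X+\delta))\,G(\log R)\big]\le1\qquad\text{for all }\delta .
$$

The $t$ densities converge locally uniformly to the normal density. Hence $G'$ converges locally uniformly to a continuous function, and $\tilde L:=G'(0)\to L$. Since $\log T_0^2$ has a log-concave density and $G(0)=1$,

$$
G(y)\le e^{\tilde Ly}\qquad\text{for all }y\in\mathbb R.\tag{11}
$$

Now fix $y>0$ and take $\delta=y/\ell$. By (10), $\mathbb E|G(\log R)-1-\rho L\delta|=o(\delta)$. Thus, uniformly over checks,

$$
\mathcal E(\delta)=(1-\beta(\delta))(1+\rho L\delta)+o(\delta).
$$

Along any subsequence on which the checks are valid, we conclude that

$$
\liminf\ \ell\,\beta(y/\ell)\ge\rho Ly\qquad\text{for every }y>0.\tag{12}
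$$

### C.2 Failure probabilities near the null

**Lemma C.1.** Fix $\eta>0$. For large $h$, let $x_\eta^-<0<x_\eta^+$ be the solutions of $f(x)=\eta$. Then $x_\eta^\pm\to0$ and, locally uniformly in $y\in\mathbb R$,

$$
f(x_\eta^+-y/\ell)\to\eta e^y,\qquad\ell\,\mathbb P(X>x_\eta^+-y/\ell)\to\eta e^y,\qquad\ell\,\mathbb P(X<x_\eta^--y/\ell)\to\eta e^{-y}.
$$

*Proof.* By (7), $\log(f(0)/\eta)\sim\frac12\log h$. Eq. (6) then gives $x_\eta^\pm\sim\pm\sqrt{(\log h)/h}$, and so $1/\ell=o(x_\eta^+)$. The bounds on $k$ imply $\psi(x_\eta^++t/\ell)\sim hx_\eta^+\sim\ell$, locally uniformly in $t$. Integrating $\psi$ gives the first limit.

By log-concavity, $f(x_\eta^++t/\ell)\le\eta e^{-t/2}$ for all $t\ge0$ once $h$ is large. Dominated convergence gives the second limit. The third follows in the same way at $x_\eta^-$. ∎

*Proof of Theorem 3.3(i).* Suppose that $\liminf\varepsilon\ell<\eta<\rho L/e$. Along a subsequence, $\varepsilon\le\mathbb P(X>x_\eta^+)$ by Lemma C.1. Since $f$ is log-concave, the Neyman–Pearson lemma gives

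$$
\ell\,\beta(1/\ell)\le\ell\,\mathbb P(X>x_\eta^+-1/\ell)\to\eta e<\rho L
$$

along this subsequence. This contradicts (12). ∎

We next locate the pass regions of the two Bayes factor checks.

**The default check.** For $K=2$, the integrand of (1) is convex in $w(D)$, so the pass region is an interval. Since $X\to0$ in probability, $g(x_\eta^\pm)\to1/(2\pi)$, and hence $\mathrm{BF}_{01}(x_\eta^\pm)\to2\pi\eta$. Put $\eta_0=c/(2\pi)$. For any $0<\eta'<\eta_0<\eta''$, the pass region eventually contains $[x_{\eta''}^-,x_{\eta''}^+]$ and is contained in $[x_{\eta'}^-,x_{\eta'}^+]$.

**The directed check.** Here

$$
\frac1{\mathrm{BF}_{0-}(x)}=2\int_0^\infty\frac{f(x-t)}{f(x)}\pi_1(t)\,\mathrm dt=\frac{2\,\mathbb E[\pi_1(x-X);\,X<x]}{f(x)} .
$$

This increases in $x$ by log-concavity. Since $F(x_\eta^+)\to1$, we have $\mathrm{BF}_{0-}(x_\eta^+)\to\pi\eta$. Put $\eta_0=c/\pi$. For any $0<\eta'<\eta_0<\eta''$, the pass region eventually lies between $(-\infty,x_{\eta''}^+]$ and $(-\infty,x_{\eta'}^+]$.

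Applying Lemma C.1 and letting $\eta',\eta''\to\eta_0$, we obtain, locally uniformly in $y$,

$$
\ell\,\beta(y/\ell)\to\beta_\infty(y):=\begin{cases}(c/\pi)\cosh y&\text{for the default check},\\(c/\pi)\,e^y&\text{for the directed check}.\end{cases}\tag{13}
$$

Taking $y=0$ proves the assertions about $\varepsilon$ in Theorems 3.3(ii) and 4.1.

Put $\kappa_0=\min_{y>0}\beta_\infty(y)/y$. It equals $c/(\pi\lambda)$ for the default check and $ce/\pi$ for the directed check. If $\kappa_0<\rho L$, then (12) fails along every subsequence, so the check is eventually invalid.

For the default check, taking $\delta=y/\ell$ at the minimizing $y$ gives $\mathbb P(\mathrm{BF}_{01}\ge c)=1-c\delta/(\pi\lambda)+o(\delta)$. As $\pi\lambda>2$, this eventually exceeds $e^{-c\delta/2}$. Hence the exponent in (2) cannot be raised to $c$.

### C.3 Validity above the critical threshold

Suppose that $\kappa_0>\rho L$. Choose $\kappa\in(\rho L,\kappa_0)$, and then $\delta_0>0$ so small that

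$$
\kappa\delta_0\le0.4,\qquad Le^{L\delta_0}(\rho+\delta_0/8)<\kappa .
$$

Fix $\eta\in(0,\eta_0)$ and write $x_*=x_\eta^+$. Eventually the check fails whenever $D>x_*$. We show that eventually $\mathcal E\le1$ on each of three ranges of $\delta$.

**The range $0\le\delta\le\delta_0$.** We first show that eventually $\beta(\delta)\ge\kappa\delta$ on the whole range. Choose $y_0>0$ with $\eta e^{y_0/2}>2\kappa$.

For $\delta\le y_0/\ell$, the bound follows from (13), because $\beta_\infty(y)-\kappa y$ is continuous and positive on $[0,y_0]$.

For $y_0/\ell\le\delta\le x_*$, we use that $f$ decreases on $[0,\infty)$, together with Lemma C.1:

$$
\beta(\delta)\ge\mathbb P(x_*-\delta<X<x_*-\delta/2)\ge\frac\delta2\,f\Big(x_*-\frac{y_0}{2\ell}\Big)\ge\kappa\delta .
$$

For $x_*\le\delta\le\delta_0$, Lemma A.2 gives $\beta(\delta)\ge\mathbb P(X>0)>0.4\ge\kappa\delta$.

Now (10), (11) and the inequality $e^u-1\le ue^u$ give, for all large designs,

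$$
\mathcal E(\delta)\le1-\beta(\delta)+\mathbb E\big(R^{\tilde L}-1\big)_+\le1-\kappa\delta+\delta\,\tilde Le^{\tilde L\delta_0}\big(\mathbb E|p-B|+\delta_0/8\big)\le1 .
$$

**The range $\delta\ge\delta_0$.** The probability of passing is at most $F(x_*-\delta_0)$. This tends to zero, so it is eventually below $\alpha$.

**The range $\delta<0$.** Put $v=1-e^\delta\in(0,1)$, so that $R=1+v(B-p)/(1-Bv)$. The event $A=\{B\le p-\rho/2\}$ has probability tending to one. On $A$ we have $R\le1-v\rho/2$, and therefore

$$
R^{\tilde L}\le1-\min(\tilde L,1)\,v\rho/2 .
$$

Fix an integer $M>L$. Eventually $\tilde L\le M$, and then convexity in $v$ gives, everywhere,

$$
R^{\tilde L}\le\Big(1+\frac v{1-B}\Big)^M\le1+v\Big(\frac2{1-B}\Big)^M .
$$

The moment $\mathbb E(1-B)^{-2M}=\prod_{i=1}^{2M}(a+b-i)/(b-i)$ is eventually bounded, because $b\to\infty$ and eventually $a\le b$. By the Cauchy–Schwarz inequality, $\mathbb E[(1-B)^{-M};A^c]\to0$. Hence, with a remainder that does not depend on $v$,

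$$
\mathcal E(\delta)\le\mathbb ER^{\tilde L}\le1-v\big(\min(L,1)\rho/2-o(1)\big)\le1 .
$$

Both checks are therefore eventually valid when $\kappa_0>\rho L$. This proves Theorem 3.3(iii) and the threshold in Theorem 4.1. The last assertion of Theorem 4.1 follows from Theorem 3.3(i) by letting $c$ decrease to $\pi\rho L/e$. ∎

## Appendix D: The Omnibus Bayes Factor

*Proof of Theorem 4.2.* Take $n_1=\dots=n_{K-1}=n$ and $n_K=2$. Let $\mathbb P_0$ be the law under which all variances equal 1, and put

$$
A_n=\{|\log(s_1^2/s_2^2)|\le n^{-1/4}\}.
$$

Then $\mathbb P_0(A_n)\to1$, while $\mathbb P_{\boldsymbol\vartheta}(A_n)\to0$ whenever $\vartheta_1\ne\vartheta_2$. The integrand of (1) is a likelihood ratio for the variance ratios, so dominated convergence gives

$$
\mathbb E_0[\mathrm{BF}_{10};A_n]=\int\mathbb P_{\boldsymbol\vartheta}(A_n)\,\mathrm{Dir}\big(\mathrm d\boldsymbol\vartheta;\tfrac12,\dots,\tfrac12\big)\to0 .
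$$

Hence $\mathbb P_0(\mathrm{BF}_{01}\ge c)\to1$.

Now change $\sigma_K$ from 1 to a fixed value $\sigma$. The new law has a density with respect to $\mathbb P_0$ that involves only the two observations of group $K$ and does not depend on $n$. Thus $\mathbb P(\mathrm{BF}_{01}\ge c)\to1$ under this law as well.

The ANOVA statistic multiplied by $K-1$ is at least

$$
\frac{(\bar Y_K-\bar Y_1)^2}{(1/2+1/n)\,s_p^2}.
$$

Since $s_p^2\to1$ in probability, this converges in distribution to $\sigma^2\chi_1^2$. The critical value multiplied by $K-1$ converges to $\chi^2_{K-1,\alpha}$. The probability in the theorem therefore has limit inferior at least $\mathbb P(\sigma^2\chi^2_1>\chi^2_{K-1,\alpha})$, which tends to 1 as $\sigma\to\infty$. ∎
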